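\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\oA}{\overline{A}}
\newcommand{\uA}{\underline{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fav}{\mathsf{f}}
\newcommand{\ent}{\mathsf{e}}

\title{One Coin Suffices: Polynomial-Time Equilibria of\\ Tullock Contests with Elasticities up to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under increasing returns a Tullock contest can lack a pure Nash equilibrium, and deciding whether it has one is NP-hard. We show that, for elasticities up to two, letting a single contestant toss a biased coin restores both existence and tractability. Call a profile \emph{semi-pure} if at most one contestant randomizes, and only between staying out and one positive effort. The exact dividing line is the condition $1/r_i+1/r_j\ge 1$ for all $i\neq j$, where $r_i$ is the elasticity of contestant $i$.
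\begin{itemize}[leftmargin=10pt]
\item \textbf{Efficient Regime:} Under this condition, and in particular if all $r_i\le 2$, every contest has a semi-pure Nash equilibrium, for any number of contestants and any efficiencies. A semi-pure $\eps$-equilibrium can be computed in time polynomial in the input length, the largest elasticity, and $\log(1/\eps)$.
\item \textbf{Hard Regime:} For every elasticity profile that violates the condition, suitable efficiencies force all equilibria to have arbitrarily large supports. For every fixed rational $R>2$, deciding whether a semi-pure equilibrium exists is NP-hard, even if one contestant has elasticity $R$ and all others have elasticities in $(1,2]$.
\end{itemize}
\end{abstract}

\section{Introduction}

In the contest of \citet{Tullock}, contestants pay for effort, effort is converted into production, and a prize is awarded with probabilities proportional to production. The model is used for lobbying, patent races and proof-of-work mining. In such applications there are many contestants, their technologies differ, and some of them enjoy economies of scale. The returns to scale of contestant $i$ are measured by her elasticity $r_i$.

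If all $r_i\le1$, there is a unique pure Nash equilibrium (PNE) \citep{SO}, and bisection finds it. Once elasticities exceed one, a contestant either competes at a minimum scale or stays out, and a PNE may fail to exist. \citet{He} identified the \emph{medium} elasticities $r_i\in(1,2]$ as a source of computational hardness: choosing which of these contestants participate encodes Subset Sum. They also gave an approximation scheme that runs in time polynomial in $1/\eps$, provided that a PNE exists and the medium elasticities are bounded away from one. This leaves the underlying question open. What does equilibrium look like in an arbitrary contest with small and medium elasticities, and can it be computed?

Mixed equilibria are the natural answer, but they seem harder to handle. The analysis of pure equilibria rests on summarizing play by one number, the aggregate production. Under randomization, payoffs depend on the whole distribution of that aggregate. Indeed, for discrete Tullock contests with general nonconvex costs, finding a mixed equilibrium is PPAD-complete already at inverse-polynomial accuracy \citep{BGS}.

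We prove that almost no randomization is needed. If all $r_i\le2$, there is always an equilibrium in which at most one contestant randomizes, and her only random decision is whether to take part. We compute such an equilibrium, up to payoff error $\eps$, in time polynomial in the input length and $\log(1/\eps)$. The algorithm consists of a greedy pass and a one-dimensional search. It needs no promise that a PNE exists, no bound on the number of medium contestants, and no gap between their elasticities and one.

We also determine exactly how far this structure extends. An elasticity profile guarantees such an equilibrium for all efficiencies if and only if
\begin{equation}\label{eq:compat}
\frac1{r_i}+\frac1{r_j}\ \ge\ 1\qquad\text{for all } i\ne j .
\end{equation}
If \eqref{eq:compat} fails, no bound on the size of equilibrium supports holds uniformly over the efficiencies. Moreover, one contestant with any fixed rational elasticity above two makes the existence of an equilibrium with one coin NP-hard to decide. Thus one coin moves the boundary of tractability from elasticity one to elasticity two, and no further.

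\paragraph{Related Literature.}
Pure equilibria under increasing returns were studied by \citet{PV} for identical contestants and by \citet{Nti} for two asymmetric ones. We build on the share correspondences and participation thresholds of \citet{CH}, which also underlie the results of \citet{He}. Our hardness proof adapts the Subset Sum encoding of the latter paper.

The closest structural result concerns two contestants with a common elasticity $r\le2$. When no PNE exists, \citet{Wang} constructed an equilibrium in which the weaker contestant randomizes between zero and one positive effort. \citet{Ew17} and \citet{FL} proved it unique. Our existence theorem shows that this form persists for any number of contestants with different elasticities. For a common $r>2$, mixed equilibria were constructed by \citet{BKV} and \citet{AD}, and \citet{Ew15} showed that symmetric two-player equilibria have infinitely many atoms. The idea of examining the smallest positive effort, which we use in Theorem~\ref{thm:support}, comes from this line of work. \citet{KL} study one-sided mixing in two-player multi-battle contests. They verify the pure contestant's incentives by a supporting tangent in each state separately. With many contestants this test can fail, and Lemma~\ref{lem:tangent} replaces it.

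The closest algorithmic work on mixed equilibria is that of \citet{BGS} on finite effort menus. Besides the hardness result above, they give an approximation scheme whose dependence on the accuracy is $\exp(O(\eps^{-1}\log\eps^{-1}))$. Applied to a grid of efforts, this is the best earlier guarantee we know for the contests considered here. They also obtain exact equilibria with at most two randomizing players for convex costs on integer ranges. That result excludes increasing returns, under which the cost of production is strictly concave.

Our greedy pass is in the spirit of the backward-reply method of \citet{Novshek} and \citet{Kukushkin}. Their existence theorems need decreasing best responses, which Tullock contests do not have. A useful analogy is the concave knapsack problem, where global minimization is NP-hard but a local minimizer with one fractional coordinate is easy to find \citep{MV}.

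\section{The Model and an Overview of the Results}

There are $n\ge2$ contestants and a prize of value one. Contestant $i$ has an efficiency $a_i>0$ and an elasticity $r_i>0$. Effort $x_i\ge0$ costs $x_i$ and yields production $y_i=a_ix_i^{r_i}$. We treat the production as the action, so that payoffs are
\[
u_i(\boldsymbol y)=\frac{y_i}{\sum_j y_j}-c_i(y_i),\qquad c_i(y)=(y/a_i)^{1/r_i}.
\]
If all productions are zero, each contestant wins with probability $1/n$.

\begin{definition}[Equilibrium]
A profile of independent mixed strategies is an \emph{$\eps$-equilibrium} if, with probability one, each contestant chooses a production whose expected payoff is at least that of every other production minus $\eps$. An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

\begin{definition}[Semi-pure profile]
A profile is \emph{semi-pure} if it is pure, or if one contestant randomizes between zero and a single positive production while all others play pure strategies.
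\end{definition}

\paragraph{Regimes of the Elasticity.}
We call the elasticities \emph{compatible} if they satisfy \eqref{eq:compat}. This covers every profile with all $r_i\le2$. It also allows one contestant to have an elasticity $R>2$ if the others are at most $R/(R-1)$. The condition has a simple meaning. In a PNE, an active contestant with $r_i>1$ needs a winning probability of at least $1-1/r_i$ to break even. Compatibility says that the prize is large enough for any two contestants to reach these levels together.

\begin{tcolorbox}[title=Summary of Main Results]
\begin{itemize}[leftmargin=10pt]
\item \textbf{Existence:} Every contest with compatible elasticities has a semi-pure equilibrium (Theorem~\ref{thm:exist}).
\item \textbf{Computation:} In such a contest, a semi-pure $\eps$-equilibrium can be found in time polynomial in the input length, $\max_i r_i$ and $\log(1/\eps)$ (Theorem~\ref{thm:alg}).
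\item \textbf{Sharpness:} Every incompatible profile forces arbitrarily large supports for suitable efficiencies (Theorem~\ref{thm:support}). Deciding existence is NP-hard for pure equilibria when all $r_i\in(1,2]$, and for semi-pure equilibria once one elasticity may exceed two (Theorem~\ref{thm:hard}).
\end{itemize}
\end{tcolorbox}

\paragraph{Remarks on the Model.}
Individual prize values $V_i$ and power costs $x_i^{\gamma_i}$ are covered by taking $x_i^{\gamma_i}/V_i$ as the effort. The relevant elasticity is then $r_i/\gamma_i$. The game is also a Cournot oligopoly with unit-elastic demand and power costs, in which $r_i\le2$ means that the cost exponent is at least $1/2$.

\section{Warm-up for the Algorithm: Best Responses to a Random Aggregate}\label{sec:warm}

We first recall how a contestant responds to a deterministic aggregate. We then show that, under compatibility, the same functions describe her response when one rival tosses a coin. All proofs for this section are in Appendix~\ref{app:struct}.

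\subsection{Shares and Participation Thresholds}

Let $\I^1=\{i:r_i\le1\}$ and $\I^2=\{i:r_i>1\}$. For $i\in\I^2$ define the minimum share, the exit threshold and the entry threshold by
\[
\tau_i=1-\frac1{r_i},\qquad \oA_i=a_i\tau_i^{\,r_i-1},\qquad \uA_i=\frac{\oA_i}{r_i}.
\]
Let
\[
\phi_i(\sigma)=a_ir_i^{r_i}\sigma^{r_i-1}(1-\sigma)^{r_i}.
\]
For $A>0$, the \emph{share} $k_i(A)$ is the solution of $\phi_i(\sigma)=A$ in $(0,1)$ if $i\in\I^1$, and in $[\tau_i,1)$ if $i\in\I^2$. If there is no solution, $k_i(A)=0$. For a set $S$ of contestants we write $k_S=\sum_{i\in S}k_i$.

\begin{fact}[Deterministic responses; cf.\ \citealp{CH}]\label{fact}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The share $\sigma=k_i(A)$ is a well-defined nonincreasing function of $A/a_i$, and $A\sigma=a_i\big(r_i\sigma(1-\sigma)\big)^{r_i}$.
\item For $i\in\I^1$, $k_i$ is $1$-Lipschitz in $\log A$. For $i\in\I^2$, it is $\frac1{r_i-1}$-Lipschitz in $\log A$ on $(0,\oA_i]$, equals $\tau_i$ at $\oA_i$, and vanishes beyond $\oA_i$.
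\item Let $i\in\I^2$ face a sure rival total $Y>0$. Zero is a best response if and only if $Y\ge\uA_i$. Zero and a positive production $z$ are both best responses if and only if $Y=\uA_i$ and $z=(r_i-1)Y$.
\end{enumerate}
\end{fact}

\subsection{The Effective Aggregate}

By Fact~\ref{fact}(c), if contestant $j$ randomizes in a semi-pure equilibrium, then the others produce $\uA_j$ in total, and her entry multiplies the aggregate by $r_j$. We therefore fix $Y>0$ and $\rho\ge1$, and consider for $p\in[0,1]$ the random aggregate
\[
A_p=\begin{cases}Y&\text{with probability }1-p,\\ \rho Y&\text{with probability }p.\end{cases}
\]
The deterministic case is $\rho=1$. Put $m_1=\E[A_p^{-1}]$ and $m_2=\E[A_p^{-2}]$, and note that $Y\le m_1/m_2\le\rho Y$. Define the \emph{effective aggregate} of contestant $i$ and her \emph{proposed production} by
\begin{equation}\label{eq:B}
B_i(p)=\frac{m_2^{\,r_i-1}}{m_1^{\,2r_i-1}},\qquad y_i(p)=\frac{m_1}{m_2}\,k_i\big(B_i(p)\big).
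\end{equation}
In particular $B_i(0)=Y$ and $B_i(1)=\rho Y$. A contestant who contributes $y\in(0,Y]$ to $A_p$ and deviates to $v>0$ wins with probability
\begin{equation}\label{eq:W}
W(v)=\E\left[\frac{v}{v+A_p-y}\right].
\end{equation}

\begin{lemma}[First-order condition]\label{lem:foc}
Let $0<y\le Y$ and $\sigma=ym_2/m_1$. Then $W(y)=ym_1$ and $yW'(y)=(1-\sigma)W(y)$. The condition $W'(y)=c_i'(y)$ is equivalent to $\phi_i(\sigma)=B_i(p)$. If it holds and $i\in\I^2$, the payoff from $y$ is $r_iym_1(\sigma-\tau_i)$.
\end{lemma}

So each contestant behaves as if the aggregate were deterministic, although contestants with different elasticities perceive different aggregates. Two difficulties remain. First, the effective aggregate could overshoot $\rho Y$, so that uncertain entry drives out a contestant who would survive certain entry. Second, an average of two S-shaped winning probabilities can produce several local optima. Compatibility resolves both.

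\begin{lemma}[No overshooting]\label{lem:mono}
If $r_i>1$, $\rho>1$ and $1/r_i+1/\rho\ge1$, then $B_i$ is strictly increasing on $[0,1]$.
\end{lemma}

\begin{lemma}[Supporting tangent]\label{lem:tangent}
Let $r>1$, $1/r+1/\rho\ge1$ and $0<y\le Y$. If $ryW'(y)\le W(y)$, then
\begin{equation}\label{eq:tangent}
W(v)\le W(y)+ryW'(y)\big((v/y)^{1/r}-1\big)\qquad\text{for all }v>0 .
\end{equation}
\end{lemma}

Lemma~\ref{lem:tangent} says that a stationary point with nonnegative payoff is a global optimum. Its hypothesis is needed only on average over the two states. The three lemmas give the following description of best responses.

\begin{proposition}[Best responses]\label{prop:br}
Suppose that $1/r_i+1/\rho\ge1$ and $y_i(p)\le Y$. Then $y_i(p)$ is a best response of contestant $i$ to the rival total $A_p-y_i(p)$.
\end{proposition}

For $\rho=1$ both hypotheses hold automatically, whatever the elasticity.

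\section{The Efficiently Solvable Regime}\label{sec:eff}

\subsection{Existence of a Semi-Pure Equilibrium}

\begin{theorem}[One coin suffices]\label{thm:exist}
Every Tullock contest with compatible elasticities has a semi-pure equilibrium. In particular this holds if all $r_i\le2$.
\end{theorem}

The proof is constructive. Algorithm~\ref{alg} states the construction in exact arithmetic.

\begin{algorithm}[ht]
\caption{Greedy admission with one coin}\label{alg}
\KwIn{Efficiencies $\boldsymbol a$ and compatible elasticities $\boldsymbol r$.}
\KwOut{A semi-pure equilibrium. Productions that are not assigned are zero.}
\BlankLine
\textbf{Step 1: Admit contestants.}
Set $S\gets\I^1$ and $U\gets\sum_i a_i$. Scan $j\in\I^2$ in nonincreasing order of $\oA_j$. If $k_S(\oA_j)\le1/r_j$, add $j$ to $S$ and set $U\gets\oA_j$. Otherwise reject $j$.
\BlankLine
\textbf{Step 2: Find the contestant who is hardest to deter.}
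Let $j$ be a rejected contestant with the largest $\uA_j$, and set $Y\gets\uA_j$. If nobody was rejected, set $Y\gets\min_i a_i/4$.
\BlankLine
\textbf{Step 3: Pure branch.}
If $Y\le U$ and $k_S(Y)\ge1$, find $A\in[Y,U]$ with $k_S(A)=1$. Let each $i\in S$ produce $Ak_i(A)$, and stop.
\BlankLine
\textbf{Step 4: Mixed branch.}
Otherwise set $\rho\gets r_j$ and find a zero $p\in[0,1]$ of
\[
F(p)=\sum_{i\in S}k_i\big(B_i(p)\big)-\frac{Ym_2}{m_1}.
\]
Let each $i\in S$ produce $y_i(p)$. Let $j$ produce $(r_j-1)Y$ with probability $p$, and zero otherwise.
\end{algorithm}

The two thresholds play different roles. Contestants are admitted in order of their exit thresholds, but the coin goes to the rejected contestant with the highest entry threshold. Holding the admitted production at $Y=\uA_j$ makes $j$ indifferent and deters every other rejected contestant. The equation $F(p)=0$ says that the admitted contestants want to produce exactly $Y$. Reaching Step~4 implies $F(0)\le0$, and the rejection of $j$ implies $F(1)>0$. The function $F$ is discontinuous, because admitted contestants may drop out as $p$ grows. By Lemma~\ref{lem:mono} they never return, so $F$ jumps only downward and must take the value zero. Appendix~\ref{app:exist} gives the full proof.

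\subsection{A Polynomial-Time Algorithm}

\begin{theorem}[High-precision computation]\label{thm:alg}
There is a deterministic algorithm that, given a contest with compatible elasticities and rational parameters of total bit length $L$, and given $\eps\in(0,1)$, computes a semi-pure $\eps$-equilibrium with rational productions and probabilities. Its running time is polynomial in $L$, $\max_ir_i$ and $\log(1/\eps)$. If all $r_i\le2$, it is polynomial in $L$ and $\log(1/\eps)$.
\end{theorem}

The running time counts bit operations. The comparisons in Algorithm~\ref{alg} involve irrational numbers, but they need not be decided exactly: near a tie, either answer leads to an approximate equilibrium. The proof is in Appendix~\ref{app:alg}.

\subsection{When the Coin Is Not Needed}

The greedy pass also gives information about pure equilibria. The following two statements are proved in Appendix~\ref{app:pure}. The first requires no compatibility.

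\begin{proposition}[No majority contestant]\label{prop:half}
Run Step~1 on a contest with arbitrary elasticities. If some $A>0$ satisfies $k_S(A)=1$ and $k_i(A)\le1/2$ for all $i\in S$, then the productions $Ak_i(A)$ for $i\in S$, and zero for the others, form a PNE.
\end{proposition}

\begin{proposition}[Common elasticity]\label{prop:common}
Let $r_i=r\in(1,2]$ for all $i$, and let $a_1\ge a_2\ge\dots\ge a_n$. If $a_2\ge(r-1)a_1$, a PNE exists. Otherwise a PNE can exist only if $r>(1+\sqrt5)/2$, and it then has exactly two active contestants.
\end{proposition}

For $1<r\le(1+\sqrt5)/2$, the two-player condition of \citet{Nti} is therefore necessary and sufficient for every $n$. For the remaining $r\le2$, one only has to examine pairs of contestants in addition. A common medium elasticity thus requires no search over subsets.

\section{The Intractable Regime: Large Supports and Hardness}\label{sec:hard}

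\subsection{Compatibility Is Necessary}

\begin{theorem}[Unbounded supports]\label{thm:support}
Fix elasticities with $1/r_1+1/r_2<1$. For every integer $K$ there are efficiencies for which no equilibrium has both contestants $1$ and $2$ using at most $K$ productions each.
\end{theorem}

To see why, make all other contestants negligible. At her smallest positive production, each of the two needs her minimum share against the smallest positive production of the other. These shares add up to more than one. Appendix~\ref{app:support} makes this precise. Together with Theorem~\ref{thm:exist}, we obtain a classification.

\begin{corollary}
For an elasticity profile $\boldsymbol r$, the following are equivalent: (i) $\boldsymbol r$ is compatible; (ii) for all efficiencies there is a semi-pure equilibrium; (iii) for some $K$ and all efficiencies there is an equilibrium whose supports have size at most $K$.
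\end{corollary}

\subsection{NP-Hardness Without the Coin or Beyond Elasticity Two}

\begin{theorem}[Hardness]\label{thm:hard}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Deciding whether a PNE exists is NP-hard for contests with all $r_i\in(1,2]$.
\item For every fixed rational $R>2$, deciding whether a semi-pure equilibrium exists is NP-hard for contests with one elasticity equal to $R$ and all others in $(1,2]$.
\end{enumerate}
\end{theorem}

Part (a) is stated by \citet{He}. Their reduction uses an auxiliary contestant whose elasticity in general exceeds two, so we include a proof that stays inside the class covered by Theorem~\ref{thm:alg}. One construction gives both parts. A favorite leaves a fixed share of the prize to small contestants, whose minimum shares encode the numbers of a Subset Sum instance. They must fill this share exactly to keep out an entrant of elasticity $R$. For $R=2$ the instance always has a semi-pure equilibrium. For $R>2$ the entrant is incompatible with the favorite, and we show that a coin no longer helps. The details are in Appendix~\ref{app:hard}.

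\section{Discussion}

The results change the picture of contests with increasing returns in two ways.
\begin{itemize}[leftmargin=10pt]
\item \textbf{The source of hardness.} For elasticities up to two, intractability comes entirely from insisting on pure strategies. One random participation decision gives an equilibrium that always exists and can be computed to exponentially small payoff error.
\item \textbf{The location of the transition.} Whether simple equilibria are guaranteed depends only on the two largest elasticities. The number of medium contestants plays no role.
\end{itemize}
We do not settle the complexity of finding an unrestricted mixed equilibrium for incompatible elasticities. Theorem~\ref{thm:hard}(b) concerns semi-pure equilibria only, and the PPAD-hardness result of \citet{BGS} allows arbitrary cost tables. It remains open whether all contests with power production functions admit a fully polynomial-time approximation scheme.

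\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\noindent\textbf{Organization of the Appendix.}
Appendix~\ref{app:struct} proves the statements of Section~\ref{sec:warm}. Appendix~\ref{app:eff} analyzes Algorithm~\ref{alg}, first in exact arithmetic and then in finite precision, and treats pure equilibria. Appendix~\ref{app:lower} proves the results of Section~\ref{sec:hard}. We often use that the payoff of a fixed positive production decreases in the rival total. In particular, zero is a best response for $i\in\I^2$ whenever her rivals surely produce at least $\uA_i$.

\section{Structural Properties of Best Responses}\label{app:struct}

In this appendix we drop the index $i$.

\subsection{Proof of Fact~\ref{fact}}

We have
\begin{equation}\label{eq:slope}
-\frac{d}{d\sigma}\log\phi(\sigma)=\frac{r}{1-\sigma}-\frac{r-1}{\sigma}.
\end{equation}
For $r\le1$ this is at least $r+(1-r)=1$ on $(0,1)$. For $r>1$ it increases in $\sigma$, so on $[\tau,1)$ it is at least $r(r-1)\ge r-1$. Moreover $\phi(1)=0$. At the other end, $\phi(0+)=\infty$ if $r<1$, $\phi(0+)=a$ if $r=1$, and $\phi(\tau)=\oA$ if $r>1$. This gives (b) and the first part of (a). The identity in (a) is $\sigma\phi(\sigma)=a(r\sigma(1-\sigma))^r$, and it is trivial for $\sigma=0$.

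For (c), the ratio of the winning probability $v/(v+Y)$ to the cost $c(v)$ is proportional to $v^{\tau}/(v+Y)$. It has a unique maximum at $v=(r-1)Y$, where it equals $(\uA/Y)^{1/r}$. Since zero earns zero, both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:foc}}

From \eqref{eq:W}, $W(y)=ym_1$ and $W'(y)=\E[(A_p-y)/A_p^2]=m_1(1-\sigma)$, where $0<\sigma\le1$. Since $c'(y)=c(y)/(ry)$, the first-order condition reads $c(y)=rym_1(1-\sigma)$. Substituting $y=\sigma m_1/m_2$ and raising to the power $r$ turns it into
\[
\frac{\sigma m_1}{a\,m_2}=\left(r\sigma(1-\sigma)\frac{m_1^2}{m_2}\right)^{r},
\]
which is $\phi(\sigma)=B(p)$. The payoff is then $ym_1\big(1-r(1-\sigma)\big)=rym_1(\sigma-\tau)$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}

By homogeneity we may take $\rho Y=1$. With $q=1-p$ we have $m_1=1+q(\rho-1)$ and $m_2=1+q(\rho^2-1)$. Hence
\[
\frac{d}{dq}\log B=(\rho-1)\left(\frac{(r-1)(\rho+1)}{m_2}-\frac{2r-1}{m_1}\right).
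\]
The hypothesis is equivalent to $(r-1)\rho\le r$, that is, to $(r-1)(\rho+1)\le2r-1$. Since $m_2>m_1$ for $q>0$, the derivative is negative there. \qed

\subsection{Proof of Lemma~\ref{lem:tangent}}

Normalize $Y=1$, and put
\[
\kappa=r-1,\qquad z=\rho-1,\qquad b=1-y,\qquad d=b+z,\qquad q=1-p .
\]
The rivals produce $b$ with probability $q$ and $d$ with probability $p$. The condition $1/r+1/\rho\ge1$ is equivalent to $\kappa z\le1$. Direct differentiation gives
\begin{equation}\label{eq:N}
W(v)-rvW'(v)=v\left(q\,\frac{v-\kappa b}{(v+b)^2}+p\,\frac{v-\kappa d}{(v+d)^2}\right).
\end{equation}
So the hypothesis is $h(p)\ge0$, where $h(p)=q(y-\kappa b)+p(y-\kappa d)/\rho^2$.

\paragraph{Step 1: A single state.}
Let $w(v)=v/(v+s)$ with $s\ge0$ and $y\ge\kappa s$. The elasticity of $w$ at $y$ is $\theta=s/(y+s)\le1/r$. Write $t=(v/y)^{1/r}$. Since $\log w$ is concave in $\log v$, and $t^{r\theta}$ is concave in $t$,
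\[
w(v)\le w(y)\,t^{r\theta}\le w(y)\big(1+r\theta(t-1)\big)=w(y)+ryw'(y)(t-1).
\]
If $y\ge\kappa d$, this applies to both states, and averaging proves \eqref{eq:tangent}.

\paragraph{Step 2: Reduction to the case of equality.}
Assume now that $y<\kappa d$. Then $b>0$, since $b=0$ would give $y=1\ge\kappa z=\kappa d$. The affine function $h$ has $h(p)\ge0>h(1)$. Hence $h(0)\ge0$, and $h(p_0)=0$ for some $p_0\in[p,1)$. By Step~1, \eqref{eq:tangent} holds with $0$ in place of $p$. For fixed $y$ and $v$, both sides of \eqref{eq:tangent} are affine in $p$. It therefore suffices to prove it at $p_0$, and we assume from now on that $h(p)=0$.

\paragraph{Step 3: A cubic with one positive root.}
For $v>0$, the expression \eqref{eq:N} has the sign of the monic cubic
\[
Q(v)=q(v-\kappa b)(v+d)^2+p(v-\kappa d)(v+b)^2 .
\]
We have $Q(y)=0$ and $Q(0)<0$. Thus $Q(v)=(v-y)(v^2+\alpha v+\beta)$ with $\beta>0$. Comparing coefficients of $v^2$, and then using $h(p)=0$, gives
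\[
\alpha=2(b+qz)+q(y-\kappa b)+p(y-\kappa d)=2(b+qz)-p(\kappa d-y)(1-\rho^{-2}).
\]
We now use the condition $1/r+1/\rho\ge1$ twice:
\[
0<\kappa d-y=(\kappa z-1)+rb\le rb,\qquad 0\le1-\rho^{-2}\le2(1-1/\rho)\le 2/r .
\]
Hence $\alpha\ge2qz\ge0$. So $Q$ is negative on $(0,y)$ and positive on $(y,\infty)$. By \eqref{eq:N}, the derivative of $W(v)v^{-1/r}$ has the sign of $-Q(v)$. Therefore $W(v)\le W(y)(v/y)^{1/r}$ for all $v>0$. Since $h(p)=0$ means $W(y)=ryW'(y)$, this is \eqref{eq:tangent}. \qed

\subsection{Proof of Proposition~\ref{prop:br}}

\paragraph{Case 1: $y=y(p)>0$.}
By Lemma~\ref{lem:foc}, $W'(y)=c'(y)$. If $r\le1$, then $W-c$ is concave on $(0,\infty)$, so $y$ maximizes it. If $r>1$, then $\sigma=k(B(p))\ge\tau$, which gives $ryW'(y)\le W(y)$. We have $ryW'(y)=c(y)$ and $c(v)=c(y)(v/y)^{1/r}$. So \eqref{eq:tangent} says that $W(v)-c(v)\le W(y)-c(y)$ for all $v>0$. In both cases, producing zero earns at most $\lim_{v\downarrow0}(W(v)-c(v))$, and hence no more than $y$ does.

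\paragraph{Case 2: $y(p)=0$.}
This requires $r\ge1$. If $r=1$, then $1/m_1=B(p)\ge a$, and $\E[v/(v+A_p)]\le vm_1\le c(v)$ for all $v$.

If $r>1$, then $B(p)>\oA$. If $\oA<Y$, the rivals surely produce more than $\uA$, and we are done. Otherwise $B(0)\le\oA$, so $B(p')=\oA$ for some $p'<p$. At $p'$ the proposed production $y'$ satisfies $0<y'\le\tau\rho Y\le Y$. By Case~1 it is a best response to $A_{p'}-y'$, and by Lemma~\ref{lem:foc} it earns zero. The total $A_p$ stochastically dominates $A_{p'}-y'$. Hence no positive production earns a positive payoff against $A_p$. \qed

\section{Analysis of the Algorithm}\label{app:eff}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\paragraph{Invariants of Step 1.}
At the end of Step~1,
\begin{equation}\label{eq:inv}
k_S(U)\le1,\qquad k_S\text{ is continuous on }(0,U],\qquad k_S(\oA_j)>1/r_j\ \text{ for every rejected }j .
\end{equation}
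Initially, Fact~\ref{fact}(a) gives $Uk_i(U)\le a_i$ for $i\in\I^1$, so $k_S(U)\le1$. After $j$ is admitted, $k_S(U)\le1/r_j+\tau_j=1$. Continuity holds because the scanning order gives $U\le\oA_i$ for all admitted $i\in\I^2$. The last claim holds when $j$ is rejected, and later admissions only increase $k_S$.

\paragraph{If nobody is rejected, the pure branch applies.}
We have
\begin{equation}\label{eq:third}
\oA_i>a_i/e>a_i/3\quad(i\in\I^2),\qquad \phi_i(1/2)=2a_i(r_i/4)^{r_i}\ge2e^{-4/e}a_i>a_i/3\quad(\text{all }i).
\end{equation}
So $Y=\min_ia_i/4$ satisfies $Y\le U$. Also $k_i(Y)\ge1/2$ for every $i$, by the first bound if $r_i>2$ and by the second otherwise. Thus $k_S(Y)\ge n/2\ge1$.

\paragraph{The pure branch.}
By \eqref{eq:inv} and the intermediate value theorem, the required $A$ exists, and the productions sum to $A$. Each $i\in S$ plays a best response by Proposition~\ref{prop:br}, applied to the deterministic aggregate $A$. Each rejected $\ell$ faces $A\ge Y\ge\uA_\ell$, so zero is a best response for her.

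\paragraph{The mixed branch.}
Here $Y>U$ or $k_S(Y)<1$. In both cases $F(0)=k_S(Y)-1\le0$. Since $\rho Y=\oA_j$, \eqref{eq:inv} gives $F(1)=k_S(\oA_j)-1/r_j>0$.

As $j\notin S$, compatibility gives $1/r_i+1/\rho\ge1$ for every $i\in S$. For $i\in S\cap\I^2$, Lemma~\ref{lem:mono} shows that $\{p:B_i(p)\le\oA_i\}$ is empty or an interval $[0,p_i]$. The term $k_i(B_i(p))$ is continuous and positive on this set, and zero elsewhere. All other terms of $F$ are continuous. Thus $F$ is left-continuous and upper semicontinuous. The set $\{p:F(p)\ge0\}$ is therefore closed and nonempty. Let $p$ be its least element. Then $F(p)=0$, by $F(0)\le0$ if $p=0$ and by left-continuity otherwise.

At any zero $p$ of $F$, \eqref{eq:B} gives $\sum_{i\in S}y_i(p)=Y$. In particular every $y_i(p)\le Y$, and the aggregate production is $A_p$. Each $i\in S$ plays a best response by Proposition~\ref{prop:br}. Contestant $j$ faces the sure total $\uA_j$, so both of her productions are best responses by Fact~\ref{fact}(c). Every other rejected $\ell$ faces $A_p\ge Y\ge\uA_\ell$. \qed

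\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Let $r_{\max}=\max_ir_i$. Call a positive number \emph{moderate} if its logarithm is bounded in absolute value by a polynomial in $L$, $r_{\max}$ and $\log(1/\eps)$. From the input, define the moderate numbers
\[
M=\sum_ia_i,\qquad v_0=\min_i\ \min\left\{\frac{a_i}{4(1+r_{\max})},\ \frac{a_i}{2}\Big(\frac\eps8\Big)^{r_i}\right\}.
\]
Fix a moderate power of two $\delta\le\eps/32$ such that $\Delta:=(2M+n)\delta\le\eps v_0/8$.

\paragraph{Step 1: Changing the efficiencies.}
We will lower each $a_i$ with $i\in\I^2$ at most twice, each time multiplying it by a factor in $[1-\eps/16,1]$. The resulting costs lie between $c_i$ and $(1+\eps/7)c_i$. A deviation that costs more than one is worse than zero. Hence an $(\eps/2)$-equilibrium of the modified contest, with the same productions, is an $\eps$-equilibrium of the original contest.

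The first change makes every $\oA_i$, and hence every $\uA_i$, a rational number of polynomial length. The thresholds can then be compared exactly. We keep the values $M$ and $\min_ia_i/4$ of the original input in Steps~1 and~2 of Algorithm~\ref{alg}. The arguments of Appendix~\ref{app:exist} about these values remain valid, by \eqref{eq:third} and $\frac78\cdot\frac13>\frac14$. All aggregates considered below lie in $[v_0,M]$.

\paragraph{Step 2: Two numerical tools.}
First, we can evaluate $k_i(A)$ to any moderate accuracy in polynomial time, provided that for $i\in\I^2$ we know whether $A\le\oA_i$. We bisect on $\sigma$ and compare approximations of $\log\phi_i(\sigma)$ and $\log A$. In all our uses these are rational combinations of a constant number of logarithms of rationals of polynomial length. If a comparison is too close to decide, Fact~\ref{fact}(b) shows that $\sigma$ is already close to $k_i(A)$.

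Second, by evaluating a quantity $g$ to within $\delta/2$, we can declare it either \emph{low}, which certifies $g\le0$, or \emph{high}, which certifies $g\ge-\delta$. Suppose that $g(t_0)\le0$ and $g(t_1)\ge-\delta$ for rational $t_0,t_1$. Suppose also that, moving from $t_0$ to $t_1$, the function $g$ rises at rate at most $\Lambda$, with downward jumps allowed. Bisect while keeping one low and one high endpoint. After $O(\log(2+\Lambda|t_1-t_0|/\delta))$ steps, the low endpoint $t$ satisfies
\begin{equation}\label{eq:bisect}
-2\delta\le g(t)\le0 .
\end{equation}

\paragraph{Step 3: Running the algorithm.}
Admit $j$ if $k_S(\oA_j)-1/r_j$ is declared low. The first two claims of \eqref{eq:inv} still hold, and every rejected $j$ has $k_S(\oA_j)\ge1/r_j-\delta$.

Take the pure branch if nobody was rejected, or if $Y\le U$ and $k_S(Y)-1$ is declared high. The function $k_S-1$ has a moderate Lipschitz constant on $[Y,U]$. So \eqref{eq:bisect}, with $t_0=U$ and $t_1=Y$, yields $A\in[Y,U]$ with $-2\delta\le k_S(A)-1\le0$. To unify notation, we then reset $Y\gets A$, $\rho\gets1$ and $p\gets0$, so that $F(p)=k_S(A)-1$.

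Otherwise take the mixed branch. Then $F(0)\le0$ and $F(1)\ge-\delta$. To evaluate $F$ we must locate its jumps. A contestant $i\in S\cap\I^2$ with $\oA_i<Y$ always has share zero, and one with $\oA_i\ge\rho Y$ always has a positive share. For each remaining $i\in S\cap\I^2$, apply \eqref{eq:bisect} to $\log B_i(p)-\log\oA_i$ on $[0,1]$. This gives a rational $p_i<1$ with $e^{-2\delta}\oA_i\le B_i(p_i)\le\oA_i$. Now make the second change: lower $a_i$ so that $\oA_i=B_i(p_i)$. The function $B_i$ does not depend on $a_i$. By Lemma~\ref{lem:mono}, the share of $i$ is now positive exactly for $p\le p_i$. The change does not increase $F(0)$, and it leaves $F(1)$ unchanged.

The functions $\log m_1$ and $\log m_2$ are $\rho^2$-Lipschitz in $p$. So each $\log B_i$ has a moderate Lipschitz constant, as was needed above. By Fact~\ref{fact}(b), $F$ rises at no more than a moderate rate. Thus \eqref{eq:bisect} yields a rational $p$ with $-2\delta\le F(p)\le0$.

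In both branches, since $m_1/m_2\le\rho Y\le M$,
\begin{equation}\label{eq:clear}
Y-2M\delta\le\sum_{i\in S}y_i(p)\le Y .
\end{equation}
For $i\in S$, output a nonnegative rational in $[y_i(p)-\delta,\,y_i(p)]$. In the mixed branch, also output the rational production $(r_j-1)Y$ and the probability $p$. All of this takes polynomial time.

\paragraph{Step 4: Bounding the gain from a deviation.}
We work in the modified contest. Define the \emph{nominal} rival total to be $A_p-y_i(p)$ for $i\in S$, $Y$ for the randomizing contestant, and $A_p$ for everyone else. By \eqref{eq:clear}, Proposition~\ref{prop:br} and Fact~\ref{fact}(c), each unrounded production is a best response to the nominal total. Let $u_i^*$ be its payoff. In each state, the actual rival total is at most the nominal one, and falls short of it by at most $\Delta$.

The actual aggregate is positive and at most $A_p$. So rounding lowers the winning probability of a prescribed production by at most $\delta/Y\le\eps/8$, and it does not raise the cost. Each prescribed production therefore earns at least $u_i^*-\eps/8$.

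A deviation to $v\ge v_0$ wins with probability at most $\Delta/v_0\le\eps/8$ more than it would against the nominal total. It thus earns at most $u_i^*+\eps/8$. A deviation to $v<v_0$ wins no more often than $v_0$, and saves at most the cost of $v_0$, which is at most $\eps/8$. It thus earns at most $u_i^*+\eps/4$. The output is a $(3\eps/8)$-equilibrium of the modified contest, and Step~1 completes the proof. \qed

\subsection{Proofs of Propositions~\ref{prop:half} and~\ref{prop:common}}\label{app:pure}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
As in the pure branch, it suffices to show that $A\ge\uA_j$ for every rejected $j$. Suppose that $A<\uA_j$. Then $k_i(\oA_j)\le k_i(A)\le1/2$ for all $i\in S$. Since $\sigma(1-\sigma)$ increases on $[0,1/2]$, Fact~\ref{fact}(a) gives
\[
\oA_j\,k_S(\oA_j)\le A\,k_S(A)=A<\uA_j .
\]
This says that $k_S(\oA_j)<1/r_j$. It contradicts \eqref{eq:inv}, whose proof did not use compatibility.
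\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
Write $\tau=1-1/r$. Note that $1/r\ge\tau$ and $\phi_1(1/r)=(r-1)\oA_1$.

Suppose first that $a_2\ge(r-1)a_1$. Then $k_1(\oA_2)\le1/r$, so Step~1, run in the order $1,\dots,n$, admits contestants $1$ and $2$. Since $k_S(0+)=|S|\ge2$, there is $A\le U$ with $k_S(A)=1$. Every rejected $j$ has $\oA_j\le\oA_2$. By the previous proof, it suffices to show that $tk_S(t)\le A$ for $t\in[A,\oA_2]$. For $i\in S$ with $i\ge3$ we have $k_i(A)\le1/2$, because $k_i\le k_1$. So $tk_i(t)\le Ak_i(A)$ as before. For $i=1,2$, put $w_i=2k_i(t)-1$ and $\lambda=2r-1>1$. By \eqref{eq:slope}, $1+\lambda w_i>0$ and
\[
\frac{d}{dt}\big(tk_i(t)\big)=g(w_i),\qquad g(w)=\frac{rw(1+w)}{1+\lambda w}.
\]
The function $g$ increases on $(-1/\lambda,\infty)$, since $g'$ has the sign of $1+2w+\lambda w^2$. From $k_2\le k_1$ and $k_1(t)+k_2(t)\le1$ we get $w_2\le w_1\le-w_2$. Hence
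\[
g(w_1)+g(w_2)\le g(-w_2)+g(w_2)=\frac{2r(1-\lambda)w_2^2}{1-\lambda^2w_2^2}\le0 .
\]
So $t(k_1(t)+k_2(t))$ is nonincreasing on $[A,\oA_2]$, as required.

Now suppose that $a_2<(r-1)a_1$, and consider a PNE with aggregate $A$. There is no best response to a rival total of zero, so at least two contestants are active. By Lemma~\ref{lem:foc}, each active $i$ has share $k_i(A)\ge\tau$. Hence $A\le\oA_2<\phi_1(1/r)$, and so $k_1(A)>1/r=1-\tau$. Contestant $1$ must therefore be inactive. This requires $\uA_1\le A<r(r-1)\uA_1$, which gives $r>(1+\sqrt5)/2$. Then $\tau>1/3$, so exactly two contestants are active.
\end{proof}

\section{Lower Bounds and Hardness Proofs}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:support}}\label{app:support}

The hypothesis means that $r_1,r_2>1$ and $(r_1-1)(r_2-1)>1$. Let $a_1=a_2=1$ and $a_i=\eta$ for $i\ge3$. Suppose that, along a sequence $\eta\to0$, there are equilibria in which contestants $1$ and $2$ each use at most $K$ productions. Efforts above one are never used. So these productions lie in $[0,1]$, and the other contestants produce at most $n\eta$ in total.

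Pass to a subsequence along which the productions and their probabilities converge. Let $\mu_1,\mu_2$ be the finitely supported limit distributions. The winning probability of contestant $1$ converges, uniformly on compact subsets of $(0,\infty)$, to
\[
W_1(v)=\int\frac{v}{v+s}\,d\mu_2(s).
\]
Every positive atom of $\mu_1$ is a limit of best responses, and therefore maximizes $W_1-c_1$ on $(0,\infty)$. The same holds with the roles exchanged.

Both limits have a positive atom. Indeed, if $\mu_2$ is concentrated at zero, then $W_1-c_1=1-c_1$ has no maximizer on $(0,\infty)$, so $\mu_1$ is concentrated at zero too, and conversely. In that case a small fixed production eventually earns each of the two contestants a payoff close to one. This is impossible, because equilibrium payoffs are nonnegative and sum to at most one.

Let $y_1,y_2$ be the smallest positive atoms. Optimality of $y_1$ gives $c_1(y_1)=r_1y_1W_1'(y_1)$ and $W_1(y_1)-c_1(y_1)\ge W_1(0+)=\mu_2(\{0\})$. Together these yield
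\[
\int_{s>0}\frac{y_1\big(y_1-(r_1-1)s\big)}{(y_1+s)^2}\,d\mu_2(s)\ge0 .
\]
Hence $y_1\ge(r_1-1)y_2$. By symmetry $y_2\ge(r_2-1)y_1$. So $(r_1-1)(r_2-1)\le1$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Set $R=2$ for part (a). Implicit constants below depend only on $R$. Take a Subset Sum instance with positive integers $z_1,\dots,z_N\le T$ and target $T$. Let $\mu=1/(8R)$ and $\omega=\gamma/(NT^3)$, where $\gamma>0$ is a sufficiently small rational constant depending on $R$.

\paragraph{Construction.}
There are $N+2$ contestants.
\begin{itemize}[leftmargin=15pt]
\item The \emph{favorite} $\fav$ has $r_\fav=2$ and $a_\fav=1/(4(1-\mu)\mu^2)$. Thus $k_\fav(1)=1-\mu$ and $\uA_\fav\ge4R^2$. The function $k_\fav$ depends only on $R$, and near $1$ it is smooth with negative derivative.
\item The \emph{entrant} $\ent$ has $r_\ent=R$ and an efficiency with $\uA_\ent\in[1-\omega,1]$.
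\item \emph{Item} $\ell\in\{1,\dots,N\}$ has $\tau_\ell=\mu z_\ell/T$, so that $r_\ell=1/(1-\tau_\ell)\in(1,2)$, and an efficiency with $\oA_\ell\in[1+\omega,\,1+\omega+\omega^2]$.
\end{itemize}
Rational efficiencies with these properties can be computed in polynomial time. By Fact~\ref{fact}(b), $k_\ell$ is $O(T)$-Lipschitz in $\log A$ on $(0,\oA_\ell]$. Also $\uA_\ell=(1-\tau_\ell)\oA_\ell\le1-\Omega(1/T)$.

\paragraph{From a solution to a PNE.}
Let $\sum_{\ell\in H}z_\ell=T$ and $P=H\cup\{\fav\}$. Then
\[
k_P(1)\ge1-\mu+\sum_{\ell\in H}\tau_\ell=1,\qquad k_P(1+\omega)\le1-\Omega(\omega)+O(NT\omega^2)<1 .
\]
So $k_P(A)=1$ for some $A\in[1,1+\omega]$. The entry thresholds of the contestants outside $P$ are at most $1$. By Proposition~\ref{prop:br} and Fact~\ref{fact}(c), the productions $Ak_i(A)$ for $i\in P$, and zero for the others, form a PNE.

\paragraph{From an equilibrium to a solution.}
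Consider a semi-pure equilibrium, assumed to be pure if $R=2$. If a contestant $j$ randomizes, her rivals' total $Y$ is positive, since she has a best response. By Fact~\ref{fact}(c), $Y=\uA_j$ and the aggregate is $A_p$ with $\rho=r_j$ and $0<p<1$. If nobody randomizes, let $Y>0$ be the aggregate and set $\rho=1$ and $p=0$.

Let $P$ be the nonempty set of contestants who play a positive pure production $y_i$, and put $\sigma_i=y_im_2/m_1$. These contestants satisfy the first-order condition and earn nonnegative payoffs. Lemma~\ref{lem:foc}, which needs no compatibility, and the inequality $m_2\ge m_1^2$ give
\begin{equation}\label{eq:nec}
\sigma_i=k_i(B_i(p))\ge\tau_i,\qquad Y\le\frac1{m_1}\le B_i(p)\le\oA_i\quad(i\in P),\qquad \sum_{i\in P}\sigma_i=\frac{Ym_2}{m_1}\le1 .
\end{equation}

\emph{The favorite is in $P$.} Otherwise \eqref{eq:nec} gives $Y\le R$, so the aggregate never exceeds $R^2<\uA_\fav$. Then $\fav$ is not the randomizing contestant, and she would gain by entering.

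\emph{The entrant is not in $P$.} For $R>2$ this follows from $\tau_\fav+\tau_\ent>1$. For $R=2$ the equilibrium is pure, and both shares would equal $1/2$. This would give $\oA_\fav=Y=\oA_\ent$, which is false.

Let $\tau_*=\tau_\ell$ if item $\ell$ randomizes, and $\tau_*=0$ otherwise. We claim that
\begin{equation}\label{eq:claim}
m_1=1+O(T\omega),\qquad m_2=1+O(T\omega),\qquad Y=1-\tau_*+O(\omega).
\end{equation}

\paragraph{Case 1: Nobody randomizes.}
Since $\sigma_\fav<1$, the set $P$ contains an item. The entrant stays out. Hence $1-\omega\le Y\le1+2\omega$, and \eqref{eq:claim} follows.

\paragraph{Case 2: The entrant randomizes.}
Then $R>2$ and $Y\in[1-\omega,1]$. If $P=\{\fav\}$, the favorite produces $Y$. By her first-order condition, her payoff is
\[
W(Y)-2YW'(Y)=1-p+\frac pR\Big(\frac2R-1\Big)<1-p .
\]
But very small positive productions earn her payoffs arbitrarily close to $1-p$. So $P$ contains an item, and \eqref{eq:nec} gives $m_1\ge1/(1+2\omega)$. Since $m_1=(1-p(1-1/R))/Y$, we get $p=O(\omega)$, and \eqref{eq:claim} follows.

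\paragraph{Case 3: Item $\ell$ randomizes.}
Then $\rho Y=\oA_\ell=1+O(\omega)$ and $Y=1-\tau_\ell+O(\omega)$, and the entrant stays out. Consider her deviation to $(R-1)\uA_\ent$. As a function of the rival total, its payoff vanishes at $\uA_\ent$ and has derivative $-\Theta(1)$ on $[1/2,2]$. It therefore earns $\Omega(1/T)$ against $Y$ and at least $-O(\omega)$ against $\rho Y$. The deviation is not profitable, so $1-p=O(T\omega)$, and \eqref{eq:claim} follows.

\paragraph{Decoding.}
By \eqref{eq:claim}, $B_i(p)=1+O(T\omega)$ for all $i\in P$. By \eqref{eq:nec}, $\sigma_\fav=1-\mu+O(T\omega)$, and $\sigma_\ell=\tau_\ell+O(T^2\omega)$ for each item $\ell\in P$. These shares sum to $Ym_2/m_1=1-\tau_*+O(T\omega)$. Let $H$ consist of the items in $P$ and the randomizing item, if there is one. Then $\sum_{\ell\in H}\tau_\ell=\mu+O(NT^2\omega)$, that is,
\[
\Big|\sum_{\ell\in H}z_\ell-T\Big|=O(NT^3\omega)=O(\gamma)<1 .
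\]
The left side is an integer, so $H$ solves the Subset Sum instance. This proves both parts of the theorem. \qed

\end{document}
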